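\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\zo}{z^{opt}}
\newcommand{\zm}{z_{\max}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Exact Sample Path Convergence Time of the Drift-Plus-Penalty Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift-plus-penalty algorithm minimizes a time average cost under $L$ time average constraints when the law of the random events is unknown. Under Slater's condition, Wei, Yu and Neely proved that its sample path is an $\mathcal{O}(\eps)$ approximation with probability $1-2\delta$ after $\eps^{-2}\max\{\log^2\frac1\eps\log\frac2\delta,\log^3\frac2\delta\}$ slots. We show that $\eps^{-2}\log\frac1\delta$ slots suffice for the same algorithm, for every $L$, and simultaneously for all later horizons. The bound extends to Markov events. It uses only two consequences of Slater's condition: a Lagrange multiplier exists, and the region of achievable constraint values is a cone near the origin. Both hold in every feasible finite system, and for every region that is not a cone near the origin we construct a system on which the bound fails. Under Slater's condition we also find the leading constant. With a suitable trade-off parameter, the time to reach accuracy $\eps$ with probability $1-\delta$ is $(2\sigma_*^2+o(1))\eps^{-2}\log\frac1\delta$, where $\sigma_*^2$ is the largest variance of the one-slot dual value at a Lagrange multiplier. When the constraints are met to accuracy $o(\eps)$, as they are by the algorithm, no controller has a smaller constant on any such system, even if it knows all future events.
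\end{abstract}

\section{Introduction}
Time is divided into slots $t=1,2,\ldots$, and on each slot a random event $w[t]$ is drawn independently from a law $\pi$ on a set $W$. A controller that does not know $\pi$ sees $w[t]$ and then selects a vector $\mathbf{z}[t]=(z_0[t],\y[t])$ from a set $\cA(w[t])\subseteq\R^{L+1}$. The entry $z_0[t]$ is a cost, and $\y[t]=(z_1[t],\ldots,z_L[t])$ collects the constrained quantities. With $\overline z_i[T]=\frac1T\sum_{t=1}^Tz_i[t]$, the problem is
\begin{align}
\min~~&\limsup_{T\to\infty}\overline z_0[T]\label{eq:obj}\\
\textrm{s.t.}~~&\limsup_{T\to\infty}\overline z_i[T]\le0,\quad i=1,\ldots,L,\\
&\mathbf{z}[t]\in\cA(w[t]),\quad t=1,2,\ldots,\label{eq:opt}
\end{align}
understood almost surely. Its optimal value is denoted $\zo$. We ask how many slots a single run needs before its averages are nearly optimal and nearly feasible with high probability.

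\subsection{Related problems and applications}
Power control, admission control and scheduling in wireless networks have the form \eqref{eq:obj}--\eqref{eq:opt}, with $w[t]$ describing channels and arrivals \cite{GNT06,Neely10}. So does online resource allocation with long-term constraints, where $w[t]$ is a request \cite{AD15,BLM23,CSCM26}. Such problems often have no strictly feasible policy. This happens whenever an equality is written as two inequalities, and whenever a network is loaded to capacity. Section~\ref{sec:example} treats a scheduling problem both below and at capacity.

\subsection{The drift-plus-penalty algorithm}
The algorithm \cite{GNT06,Neely10} adds a cost term to the max-weight rule of \cite{TE92}. It has one parameter $V>0$ and keeps a vector of virtual queues, starting from $\Q[1]=0$. On slot $t$ it performs two steps:
\begin{align}
&\text{choose }\mathbf{z}[t]\text{ to minimize }Vz_0+\Q[t]\cdot\y\text{ over }(z_0,\y)\in\cA(w[t]),\label{eq:dpp}\\
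&\text{set }\Q[t+1]=(\Q[t]+\y[t])^+.\label{eq:queue}
\end{align}
Ties may be broken by any rule that does not look at future events. Positive parts and vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean norm. We study this algorithm without modification.

\subsection{Related algorithms and convergence time}
Almost sure guarantees as $T\to\infty$ are developed in \cite{Neely12}. With $V=1/\eps$, the \emph{expected} averages are within $\mathcal{O}(\eps)$ of optimality and feasibility after $\eps^{-2}$ slots. This was shown under Slater's condition in \cite{Neely13}, and assuming only a Lagrange multiplier in \cite{Neely14}.

The closest work is that of Wei, Yu and Neely \cite{WYN15}, who removed the expectations. Under Slater's condition and with $V=1/\eps$, their Theorem~2 gives an $\mathcal{O}(\eps)$ approximation with probability $1-2\delta$ at each fixed horizon
\begin{equation}\label{eq:old}
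T\ge\frac1{\eps^2}\max\Big\{\log^2\frac1\eps\,\log\frac2\delta,~\log^3\frac2\delta\Big\}.
\end{equation}
For $L=1$ they cap the queue at a constant level and state the bound $\eps^{-2}\log^2\frac1\delta$. That one-constraint argument in fact yields $\eps^{-2}\log\frac1\delta$ if its last use of Azuma's inequality is inverted exactly.

Later high probability analyses with unbounded dual variables also carry extra logarithms. Chiefari et al.\ \cite{CSCM26} use the same dual update for resource allocation, with a step size tuned to the horizon. They obtain regret and cumulative violation of order $\sqrt{T\log(T/\delta)}$ under Slater's condition. In online convex optimization, where the decision precedes the observation, \cite{YNW17} proves regret $\mathcal{O}(\sqrt T\log T\log^{3/2}\frac1\delta)$ under Slater's condition. The condition is relaxed in \cite{WYN20} for bounds in expectation. It is removed in \cite{YLL26} by a different algorithm, whose violation is $\mathcal{O}(\sqrt T\log\frac T\delta+\log^{3/2}\frac T\delta)$. Methods that confine the dual variables to a bounded set, such as \cite{AD15}, are directly amenable to Azuma's inequality, but they must be given or must estimate a bound on the multipliers.

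Sharp tail results are available for the \emph{queue lengths} of drift minimizing policies, including optimal overflow exponents \cite{VL13} and finite-time peak laws \cite{LTX26}. We know of no corresponding result for the realized cost of \eqref{eq:dpp}--\eqref{eq:queue}.

\subsection{Contributions and roadmap to proof}
We prove the following.
\begin{enumerate}
\item With $V=1/\eps$, the time \eqref{eq:old} can be replaced by $\eps^{-2}\log\frac1\delta$ for every $L$, and one event of probability $1-2\delta$ covers all later horizons (Theorem~\ref{thm:main}). The hypotheses are weaker than Slater's condition and hold in every feasible finite system.
\item Under Slater's condition, if $1\ll\eps V\ll\log\frac1\delta$, the convergence time equals $(2\sigma_*^2+o(1))\eps^{-2}\log\frac1\delta$ for an explicit variance $\sigma_*^2$ (Theorem~\ref{thm:exact}).
\item If $\sigma_*>0$, no controller improves the order of this time. No controller with constraint error $o(\eps)$ improves the constant. Both statements hold system by system and allow knowledge of the future (Theorem~\ref{thm:lower}).
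\item The geometric hypothesis of Theorem~\ref{thm:main} is the weakest possible hypothesis on the constraint region (Theorem~\ref{thm:necessary}). In particular a Lagrange multiplier alone, which suffices in expectation, does not suffice on sample paths.
\item The time $\eps^{-2}\log\frac1\delta$ remains valid for uniformly ergodic Markov events (Theorem~\ref{thm:markov}).
\end{enumerate}

The extra logarithms in \eqref{eq:old} come from stopping a supermartingale when the queues become large. We avoid stopping, in three steps.
\begin{enumerate}
\item We measure the queue vector by its distance from the cone of directions in which the constraints have no slack.
\item We apply to this distance a function that is quadratic near zero and linear far away. This bounds the cost on every path by a sum of bounded terms with conditional mean at most $\zo$, however large the queues are.
\item We show that the terms have a strictly smaller mean unless $\Q[t]/V$ is near a Lagrange multiplier. Only the variances at the multipliers then affect the leading constant.
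\end{enumerate}
Distance from a cone is the Lyapunov function of state space collapse arguments \cite{ES12,MS16}. The function in the second step is Huber's \cite{Huber64}, and for $L=1$ its derivative is essentially the capped queue of \cite{WYN15}. The comparison of $\Q[t]/V$ with a multiplier follows \cite{HN11}. A maximum over multipliers also appears in Shapiro's limit theorem for sample average approximation \cite{Shapiro91}, the offline counterpart of our lower bound.

\section{Assumptions and Preliminaries}
\subsection{Basic assumptions}
A randomized stationary policy chooses $\mathbf{z}[t]$ from $w[t]$ and independent randomness alone. Let $\cP\subseteq\R^{L+1}$ be the closure of the set of one-slot means of such policies, and write its points as $(p_0,p)$ with $p\in\R^L$. The next assumption is in force throughout.

\begin{assumption}\label{as:basic}
The sets $\cA(w)$ are nonempty, compact and measurable in $w$. There are $\zm,B>0$ such that $|z_0|\le\zm$ and $\|\y\|\le B$ for all $w$ and all $(z_0,\y)\in\cA(w)$. Some $(p_0,p)\in\cP$ has $p\le0$.
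\end{assumption}

The set $\cP$ is compact and convex. We use the standard characterization \cite[Ch.~4]{Neely10}, \cite[Theorem~1]{WYN15}
\[
\zo=\min\{p_0:(p_0,p)\in\cP,~p\le0\},
\]
which may also be read as the definition of $\zo$. The \emph{constraint region} is
\[
\cC=\{u\in\R^L:u\ge p\text{ for some }(p_0,p)\in\cP\}.
\]
It is closed and convex, and it contains $\R_+^L$. \emph{Slater's condition} with slack $\xi>0$ means $-\xi\mathbf{1}\in\cC$. We replace it by the following assumption and Assumption~\ref{as:mult} below.

\begin{assumption}\label{as:conic}
There is $\xi>0$ such that $\xi u/\|u\|\in\cC$ for every nonzero $u\in\cC$.
\end{assumption}

Equivalently, $\cC$ agrees with its tangent cone at the origin inside the ball of radius $\xi$. This property of convex sets is studied in \cite{MRY15}.

\subsection{The dual function}
For $\lambda\in\R_+^L$ define
\[
g(\lambda,w)=\min_{(z_0,\y)\in\cA(w)}(z_0+\lambda\cdot\y),\qquad
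m(\lambda,w)=\min_{(z_0,\y)\in\cA(w)}\lambda\cdot\y .
\]
Both functions are $B$-Lipschitz in $\lambda$. Inside an expectation, $w$ has law $\pi$. Choosing a minimizer for each $w$ is a stationary policy, so
\begin{equation}\label{eq:dual}
G(\lambda)\triangleq\E\,g(\lambda,w)=\min_{(p_0,p)\in\cP}(p_0+\lambda\cdot p),\qquad
\E\,m(\lambda,w)=\min_{(p_0,p)\in\cP}\lambda\cdot p .
\end{equation}
The minimax theorem gives $\sup_{\lambda\ge0}G(\lambda)=\zo$. The set of \emph{Lagrange multipliers} is $\Lambda^*=\{\lambda\ge0:G(\lambda)=\zo\}$.

\begin{assumption}\label{as:mult}
The set $\Lambda^*$ is nonempty.
\end{assumption}

\begin{lemma}\label{lem:cases}
Assumptions~\ref{as:conic} and~\ref{as:mult} hold in each of the following cases.
\begin{enumerate}
\item Slater's condition holds. Then $\xi$ can be taken to be the slack, $\cC$ contains the ball of radius $\xi$ about the origin, and $\Lambda^*$ is compact.
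\item The set $W$ and all sets $\cA(w)$ are finite.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, every vector of norm at most $\xi$ dominates $-\xi\mathbf{1}$ and so lies in $\cC$. By \eqref{eq:dual}, $G(\lambda)\le\zm-\xi\|\lambda\|$. Hence the continuous function $G$ attains its supremum, and its maximizers form a compact set.

In the second case $\cP$ is a polytope, so linear programming duality provides a multiplier. Also $\cC$ is defined by finitely many inequalities $a_j\cdot u\le b_j$ with $\|a_j\|=1$ and $b_j\ge0$. Take $\xi>0$ no larger than any positive $b_j$. Rescaling $u\in\cC$ to norm $\xi$ preserves the inequalities with $b_j=0$, and the others hold by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Interpretation of the virtual queues}
Put $\lambda[t]=\Q[t]/V$. The rule \eqref{eq:dpp} says that
\begin{equation}\label{eq:greedy}
z_0[t]+\lambda[t]\cdot\y[t]=g(\lambda[t],w[t]).
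\end{equation}
The update \eqref{eq:queue} gives $\|\Q[t+1]-\Q[t]\|\le B$ and $\Q[t+1]\ge\Q[t]+\y[t]$. Summing the latter,
\begin{equation}\label{eq:viol}
\overline\y[T]\triangleq\frac1T\sum_{t=1}^T\y[t]\le\frac{\Q[T+1]}{T}.
\end{equation}
Let $\cF_t$ be the history through slot $t$. Then $\Q[t]$ is $\cF_{t-1}$-measurable, and $w[t]$ is independent of $\cF_{t-1}$. From now on we abbreviate
\[
\ell=\log(1/\delta).
\]

\section{Convergence Time Analysis}\label{sec:main}
Assumptions~\ref{as:basic}--\ref{as:mult} hold in this section.

\subsection{The cone of directions without slack}
Define the closed convex cone
\[
\cK=\{k\in\R^L:k\cdot u\ge0\text{ for all }u\in\cC\}.
\]
Since $\R_+^L\subseteq\cC$, we have $\cK\subseteq\R_+^L$. Under Slater's condition $\cK=\{0\}$. For $\lambda\ge0$, let $k(\lambda)$ be the Euclidean projection of $\lambda$ on $\cK$, and put $n(\lambda)=\lambda-k(\lambda)$ and $d(\lambda)=\|n(\lambda)\|$. We omit the argument $\lambda$ when it is clear. The dual function decreases linearly away from $\cK$.

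\begin{lemma}\label{lem:cone}
For every $\lambda\ge0$, we have $\E\,m(k(\lambda),w)\ge0$ and $G(\lambda)\le\zm-\xi d(\lambda)$.
\end{lemma}
\begin{proof}
If $(p_0,p)\in\cP$ then $p\in\cC$, so $k\cdot p\ge0$. With \eqref{eq:dual}, this is the first claim.

If $d=0$, the second claim follows from $G(\lambda)\le\zo\le\zm$. Let $d>0$. Projection on a closed convex cone gives $n\cdot k=0$ and $n\cdot k'\le0$ for all $k'\in\cK$. By the bipolar theorem, $-n$ lies in the closure of the cone generated by $\cC$. Since $\cC$ is closed, Assumption~\ref{as:conic} gives $-\xi n/d\in\cC$. So there is $(p_0,p)\in\cP$ with $p\le-\xi n/d$. Using $\lambda\ge0$ and $\lambda\cdot n=d^2$, we get $G(\lambda)\le p_0+\lambda\cdot p\le\zm-\xi d$.
\end{proof}

\subsection{Construction of a supermartingale with bounded differences}
Set
\[
R=\frac{3\zm}{\xi},\qquad M=\zm+BR,\qquad\alpha(\lambda)=\frac{R}{\max\{R,d(\lambda)\}},
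\]
and define
\begin{equation}\label{eq:h}
h(\lambda,w)=\alpha(\lambda)\big[g(\lambda,w)-m(k(\lambda),w)\big]+(1-\alpha(\lambda))\zm .
\end{equation}
The next lemma involves no probability.

\begin{lemma}\label{lem:path}
For every sequence of events and every $T\ge1$,
\[
\overline z_0[T]\le\frac{B^2}{2V}+\frac1T\sum_{t=1}^Th(\lambda[t],w[t]).
\]
\end{lemma}
\begin{proof}
Let $H(x)=x/2$ for $0\le x\le R^2$ and $H(x)=R\sqrt x-R^2/2$ for $x>R^2$. This function is nonnegative, increasing, concave and differentiable, and $H'(d(\lambda)^2)=\alpha(\lambda)/2$. Put $\Phi[t]=VH(d(\lambda[t])^2)$.

Fix $t$, and evaluate $k,n,d,\alpha$ at $\lambda[t]$. The map $x\mapsto x^+$ is nonexpansive and fixes $k$, because $k\ge0$. Therefore
\[
d(\lambda[t+1])^2\le\|(\lambda[t]+\y[t]/V)^+-k\|^2\le\|n+\y[t]/V\|^2\le d^2+\frac{2n\cdot\y[t]}{V}+\frac{B^2}{V^2}.
\]
Since $H$ is increasing and lies below its tangent at $d^2$, and $\alpha\le1$,
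\[
\Phi[t+1]-\Phi[t]\le\alpha\,n\cdot\y[t]+\frac{B^2}{2V}.
\]
By \eqref{eq:greedy} and $k\cdot\y[t]\ge m(k,w[t])$,
\[
z_0[t]+\alpha\,n\cdot\y[t]=\alpha\big(z_0[t]+\lambda[t]\cdot\y[t]-k\cdot\y[t]\big)+(1-\alpha)z_0[t]\le h(\lambda[t],w[t]).
\]
Thus $z_0[t]+\Phi[t+1]-\Phi[t]\le h(\lambda[t],w[t])+B^2/(2V)$. Sum over $t\le T$ and use $\Phi[1]=0\le\Phi[T+1]$.
\end{proof}

\begin{lemma}\label{lem:h}
For all $\lambda\ge0$ and all $w$, we have $|h(\lambda,w)|\le M$ and $\E\,h(\lambda,w)\le\zo$. If $d(\lambda)>R$, then $\E\,h(\lambda,w)\le\zo-\zm$.
\end{lemma}
\begin{proof}
The objectives that define $g(\lambda,w)$ and $m(k,w)$ differ by $z_0+n\cdot\y$. Hence
\begin{equation}\label{eq:gm}
|g(\lambda,w)-m(k,w)|\le\zm+Bd .
\end{equation}
As $\alpha d\le R$, this gives $|h|\le M$. By Lemma~\ref{lem:cone}, $\E\,h(\lambda,w)\le\alpha G(\lambda)+(1-\alpha)\zm$. If $d\le R$, the right side is $G(\lambda)\le\zo$. If $d>R$, it is at most
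\[
\alpha(\zm-\xi d)+(1-\alpha)\zm=\zm-\xi R=-2\zm\le\zo-\zm .\qedhere
\]
\end{proof}

So the partial sums of $h(\lambda[t],w[t])-\zo$ form a supermartingale whose differences lie in an interval of length $2M$. This length does not depend on $V$, $T$ or $\delta$.

\subsection{A pathwise bound on the virtual queues}
Without slack the queues need not have negative drift. We control them through a smoothed distance from a multiplier. Fix $\lambda^*\in\Lambda^*$ and $s>0$, and define
\begin{equation}\label{eq:f}
N(\Q)=\sqrt{\|\Q-V\lambda^*\|^2+s^2},\qquad f(\Q,w)=\frac{V\,[g(\Q/V,w)-g(\lambda^*,w)]}{N(\Q)}.
\end{equation}

\begin{lemma}\label{lem:f}
For all $\Q\ge0$ and all $w$, we have $|f(\Q,w)|\le B$ and $\E f(\Q,w)\le0$. For every sequence of events and every $T\ge1$,
\[
\|\Q[T+1]\|\le2V\|\lambda^*\|+s+\frac{B^2T}{2s}+\sum_{t=1}^Tf(\Q[t],w[t]).
\]
\end{lemma}
\begin{proof}
The first two claims hold because $g$ is $B$-Lipschitz and $\lambda^*$ maximizes $G$. Write $N_t=N(\Q[t])$. Since $V\lambda^*\ge0$, nonexpansiveness gives
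\[
N_{t+1}^2\le N_t^2+2(\Q[t]-V\lambda^*)\cdot\y[t]+B^2 .
\]
Subtracting $z_0[t]+\lambda^*\cdot\y[t]\ge g(\lambda^*,w[t])$ from \eqref{eq:greedy} gives $(\Q[t]-V\lambda^*)\cdot\y[t]\le N_tf(\Q[t],w[t])$. Therefore
\[
N_{t+1}-N_t\le\frac{N_{t+1}^2-N_t^2}{2N_t}\le f(\Q[t],w[t])+\frac{B^2}{2s}.
\]
Sum over $t\le T$, and use $N_1\le V\|\lambda^*\|+s$ and $\|\Q[T+1]\|\le V\|\lambda^*\|+N_{T+1}$.
\end{proof}

\subsection{Convergence time bound}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic}--\ref{as:mult} hold, let $\lambda^*\in\Lambda^*$, and let $M=\zm(1+3B/\xi)$. Fix $V>0$, $T_0\ge1$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, the drift-plus-penalty algorithm satisfies, for all $T\ge T_0$ simultaneously,
\begin{align}
\overline z_0[T]&\le\zo+\frac{B^2}{2V}+M\sqrt{\frac{2\ell}{T_0}},\label{eq:main1}\\
\|\overline\y[T]^+\|&\le\frac{2V\|\lambda^*\|}{T_0}+\frac{B}{\sqrt{T_0}}\Big(\frac32+\sqrt{2\ell}\Big).\label{eq:main2}
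\end{align}
In particular, let $V=1/\eps$ and $\delta\le1/e$. With probability at least $1-2\delta$, every $T\ge\eps^{-2}\log\frac1\delta$ satisfies
\[
\overline z_0[T]\le\zo+\Big(\frac{B^2}2+\sqrt2M\Big)\eps,\qquad
\overline z_i[T]\le(2\|\lambda^*\|+3B)\eps,\quad i=1,\ldots,L.
\]
\end{theorem}
\begin{proof}
Take $s=B\sqrt{T_0}$ in \eqref{eq:f}. By Lemmas~\ref{lem:h} and~\ref{lem:f}, the second part of Lemma~\ref{lem:max} in Appendix~\ref{app:basic} applies to $h(\lambda[t],w[t])-\zo$ with $c=M$, and to $f(\Q[t],w[t])$ with $c=B$. Outside an event of probability at most $2\delta$, the averages of these two sequences over the first $T$ slots are therefore at most $M\sqrt{2\ell/T_0}$ and $B\sqrt{2\ell/T_0}$ for all $T\ge T_0$.

Lemma~\ref{lem:path} now gives \eqref{eq:main1}. Lemma~\ref{lem:f} and \eqref{eq:viol} give \eqref{eq:main2}, because $s/T+B^2/(2s)\le3B/(2\sqrt{T_0})$. For the last claim take $T_0=\lceil\ell/\eps^2\rceil$ and use $\ell\ge1$.
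\end{proof}

The number of constraints enters only through $B$, $\xi$ and $\|\lambda^*\|$, and the algorithm needs none of these. The cost bound \eqref{eq:main1} does not use Assumption~\ref{as:mult}.

\section{Exact Convergence Time under Slater's Condition}\label{sec:exact}
To speak of a leading constant we must fix the tolerances.

\begin{definition}
A horizon $T$ is \emph{$(\eps,\eta)$-bad} if $\overline z_0[T]>\zo+\eps$, or if $\overline z_i[T]>\eta$ for some $i\ge1$. For a given controller, define
\begin{align*}
T^-&=\inf\{T_0\in\mathbb{N}:\Pr(T\text{ is $(\eps,\eta)$-bad})\le\delta\text{ for each }T\ge T_0\},\\
T^+&=\inf\{T_0\in\mathbb{N}:\Pr(\text{some }T\ge T_0\text{ is $(\eps,\eta)$-bad})\le\delta\}.
\end{align*}
\end{definition}

The notion used in \cite{WYN15} is $T^-$, and $T^-\le T^+$. We bound $T^-$ from below and $T^+$ from above, so the results apply to both. Put
\[
\sigma^2(\lambda)=\operatorname{Var}g(\lambda,w),\qquad\sigma_*^2=\max_{\lambda\in\Lambda^*}\sigma^2(\lambda).
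\]
The function $\sigma^2$ is continuous, so under Slater's condition the maximum exists by Lemma~\ref{lem:cases}. In this section the system is fixed. Limits are taken along an arbitrary sequence of parameters with $\eps\to0$ and $\delta\to0$, and no relation between $\eps$ and $\delta$ is required. For $c>0$ we write $T_c=\lceil c\,\ell/\eps^2\rceil$.

\subsection{A lower bound for all controllers}
Here a controller is any choice of random vectors $\mathbf{z}[t]\in\cA(w[t])$. It may depend on $\pi$, on the tolerances and on the entire sequence of events. Slater's condition is not needed in this subsection.

\begin{theorem}\label{thm:lower}
Let $\lambda\in\Lambda^*$, let $\eta\ge0$ satisfy $\eta/\eps\to\kappa\in[0,\infty)$, and let $0<c<2\sigma^2(\lambda)/(1+\kappa\|\lambda\|_1)^2$. Eventually along the sequence, under every controller, $T_c$ is $(\eps,\eta)$-bad with probability at least $2\delta$. Consequently
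\[
\liminf\frac{\eps^2T^-}{\log(1/\delta)}\ge\sup_{\lambda\in\Lambda^*}\frac{2\sigma^2(\lambda)}{(1+\kappa\|\lambda\|_1)^2}.
\]
\end{theorem}
\begin{proof}
Every decision satisfies $z_0[t]+\lambda\cdot\y[t]\ge g(\lambda,w[t])$. Hence $T_c$ is bad, whatever the controller does, on the event
\[
\frac1{T_c}\sum_{t=1}^{T_c}\big(g(\lambda,w[t])-\zo\big)>x,\qquad x=\eps+\eta\|\lambda\|_1 .
\]
The summands are i.i.d.\ and bounded, with mean zero and variance $\sigma^2(\lambda)>0$. Also $x\to0$ and $T_cx^2\to\infty$. By Lemma~\ref{lem:mdp} in Appendix~\ref{app:basic}, this event has probability $\delta^{c'+o(1)}$, where $c'=c(1+\kappa\|\lambda\|_1)^2/(2\sigma^2(\lambda))<1$. That is eventually at least $2\delta$, and then $T^->T_c$.
\end{proof}

\subsection{A detailed analysis of the supermartingale}
For small deviations, the constant $M^2$ from Hoeffding's lemma can be replaced by any number above $\sigma_*^2$, uniformly over the state of the queues.

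\begin{lemma}\label{lem:mgf}
Assume Slater's condition, and let $v>\sigma_*^2$. There is $\theta_0>0$ such that
\[
\E\,e^{\theta(h(\lambda,w)-\zo)}\le e^{v\theta^2/2}\quad\text{for all }\lambda\ge0\text{ and }0<\theta\le\theta_0 .
\]
\end{lemma}
\begin{proof}
Since $\cK=\{0\}$, we have $d(\lambda)=\|\lambda\|$, and $h(\lambda,w)=g(\lambda,w)$ when $\|\lambda\|\le R$. Choose $v'\in(\sigma_*^2,v)$. The set
\[
S=\{\lambda\ge0:\|\lambda\|\le R,~\sigma^2(\lambda)\ge v'\}
\]
is compact and disjoint from $\Lambda^*$. So there is $a\in(0,\zm]$ with $G\le\zo-a$ on $S$.

Suppose that $\lambda\in S$ or $\|\lambda\|>R$. Then $\E\,h(\lambda,w)\le\zo-a$, by Lemma~\ref{lem:h} in the second case. Hoeffding's lemma bounds the expectation in the statement by $\exp(-\theta a+\theta^2M^2/2)$. This is at most $1$ for $\theta\le2a/M^2$.

For every other $\lambda$, the variable $X=h(\lambda,w)-\E\,h(\lambda,w)$ satisfies $X\ge h(\lambda,w)-\zo$, $|X|\le2M$ and $\E X^2<v'$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
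\[
\E\,e^{\theta X}\le\exp\big(v'\theta^2e^{2M\theta}/2\big).
\]
It suffices to take $\theta_0\le2a/M^2$ so small that $v'e^{2M\theta_0}\le v$.
\end{proof}

Slack also makes the constraint error much smaller than \eqref{eq:main2} indicates. The next lemma is a form of Hajek's drift bound \cite{Hajek82}, as used in \cite[Corollary~1]{WYN15}. Appendix~\ref{app:queue} contains a proof.

\begin{lemma}\label{lem:queue}
Assume Slater's condition. There is $c_0$, depending only on $\zm$, $B$ and $\xi$, such that for all $V\ge1$ and $\delta\in(0,1)$,
\[
\Pr\big(\|\Q[T+1]\|\le c_0(V+\ell+\log T)\text{ for all }T\ge1\big)\ge1-\delta/2 .
\]
\end{lemma}

\subsection{Convergence time analysis}
Let $\eta_0=\eps^2(1+V/\ell)$. This is the scale of the constraint error at horizons of order $\ell/\eps^2$.

\begin{theorem}\label{thm:exact}
Assume Slater's condition. Let $\eps\to0$ and $\delta\to0$, and suppose that $V$ and $\eta>0$ satisfy
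\[
\frac{B^2}{2\eps V}\to\beta\in[0,1),\qquad\frac{\eps V}{\ell}\to0,\qquad\frac{\eta_0}{\eta}\to0 .
\]
Then the drift-plus-penalty algorithm satisfies
\[
2\sigma_*^2\le\liminf\frac{\eps^2T^-}{\ell}\le\limsup\frac{\eps^2T^+}{\ell}\le\frac{2\sigma_*^2}{(1-\beta)^2}.
\]
In particular, if $\eps V\to\infty$, then both $T^-$ and $T^+$ equal
\[
\big(2\sigma_*^2+o(1)\big)\,\frac1{\eps^2}\log\frac1\delta .
\]
\end{theorem}
\begin{proof}
Note that $\eta_0/\eps=\eps+\eps V/\ell\to0$.

\emph{Constraints.} Fix $c>0$. Eventually $V\ge B^2/(2\eps)\ge1$, so $\log T_c=\mathcal{O}(V+\ell)$. The function $(V+\ell+\log T)/T$ is decreasing for $T\ge1$. By Lemma~\ref{lem:queue} and \eqref{eq:viol}, there is a constant $c_1$ such that eventually
\begin{equation}\label{eq:small}
\Pr\big(\overline z_i[T]\le c_1\eta_0\text{ for all }i\ge1\text{ and all }T\ge T_c\big)\ge1-\delta/2 .
\end{equation}

\emph{Upper bound.} Let $v>\sigma_*^2$ and $c>2v/(1-\beta)^2$. Put $x=\eps-B^2/(2V)=(1-\beta+o(1))\eps$ and $\theta=x/v$. Eventually $0<\theta\le\theta_0$. By Lemma~\ref{lem:path}, $\overline z_0[T]>\zo+\eps$ implies $\sum_{t\le T}(h(\lambda[t],w[t])-\zo)>xT$. Lemma~\ref{lem:mgf} and the first part of Lemma~\ref{lem:max} give
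\[
\Pr\big(\overline z_0[T]>\zo+\eps\text{ for some }T\ge T_c\big)\le e^{-T_cx^2/(2v)}=\delta^{\,c(1-\beta)^2/(2v)+o(1)} .
\]
This is eventually at most $\delta/2$. Eventually also $c_1\eta_0\le\eta$, so \eqref{eq:small} yields $T^+\le T_c$. Now let $c$ and $v$ decrease to their lower limits.

\emph{Lower bound.} We may assume $\sigma_*>0$. Let $0<c<2\sigma_*^2$ and $\eta'=\sqrt{\eps\eta_0}$, so that $\eta'/\eps\to0$ and $\eta_0/\eta'\to0$. Apply Theorem~\ref{thm:lower} with $\kappa=0$ and a multiplier attaining $\sigma_*^2$. Eventually $T_c$ is $(\eps,\eta')$-bad with probability at least $2\delta$. By \eqref{eq:small}, the constraints account for at most $\delta/2$ of this probability. Thus $\Pr(\overline z_0[T_c]>\zo+\eps)\ge3\delta/2$, and $T^->T_c$.
\end{proof}

The choice $V=\eps^{-1}\sqrt{\log(1/\delta)}$ gives the exact constant and uses no knowledge of the system. The theorem then covers both $\eta=\eps$ and $\eta=\sqrt{\eps\eta_0}=o(\eps)$. In the second case it matches Theorem~\ref{thm:lower} with $\kappa=0$, so \emph{the algorithm has the best leading constant among all controllers, on every system that satisfies Slater's condition}. In the first case its constant is within a factor $(1+\max_{\Lambda^*}\|\lambda\|_1)^2$ of the best. If $\sigma_*=0$, the theorem says only that the time is $o(\eps^{-2}\log\frac1\delta)$.

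Theorem~\ref{thm:exact} also shows that the dependence of \eqref{eq:main1} on $\xi$ is sharp. Let $L=1$ and $0<\xi\le1$, let $w$ be uniform on $\{-1,1\}$, and let $\cA(w)=\{(0,w),(1,w-\xi)\}$. Then $g(\lambda,w)=\lambda w+\min\{0,1-\lambda\xi\}$, so $\Lambda^*=[0,1/\xi]$ and $\sigma_*=1/\xi$, while $M\le7/\xi$. The convergence time grows like $\xi^{-2}$ even though $0$ is a multiplier.

\section{Necessity of the Cone Assumption}
Theorem~\ref{thm:main} applies to every system that has a multiplier and whose region satisfies Assumption~\ref{as:conic}. No other region admits such a guarantee.

\begin{theorem}\label{thm:necessary}
Let $\cC$ be the constraint region of a system satisfying Assumption~\ref{as:basic}, and suppose that Assumption~\ref{as:conic} fails. There is a system satisfying Assumption~\ref{as:basic}, with the same region $\cC$, with $\zo=0$ and with $0\in\Lambda^*$, on which the drift-plus-penalty algorithm satisfies
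\[
\lim_{T\to\infty}\frac1T\log\Pr\big(\overline z_0[T]>1/2\big)=0\quad\text{for every }V>0 .
\]
Hence, for all fixed $V>0$, $\eta>0$ and $0<\eps\le1/2$, we have $T^-/\log\frac1\delta\to\infty$ as $\delta\to0$.
\end{theorem}
\begin{proof}
Let $U$ be the convex hull of $0$ and $\{p:(p_0,p)\in\cP\}$. It is compact, and $U+\R_+^L=\cC$. In the new system, $\pi$ is uniform on $\{-1,1\}^L$ and
\[
\cA(w)=\{(0,w)\}\cup\{(1,w+u):u\in U\}.
\]
Its one-slot means are the points $(a,au)$ with $a\in[0,1]$ and $u\in U$. So its region is $\cC$, and $\zo=0=G(0)$. Let $B$ denote its bound on $\|\y\|$.

Fix $\zeta\in(0,1)$. There is a nonzero $u\in\cC$ with $\zeta u/\|u\|\notin\cC$. Let $b$ be the last point of $\cC$ on the ray from $0$ through $u$. Then
\[
b\in\cC,\qquad2b\notin\cC,\qquad\|b\|<\zeta .
\]
Let $\nu$ be the product law on $\{-1,1\}^L$ with mean $-b$. Bounding relative entropy by the chi-squared divergence in each coordinate gives $D(\nu\|\pi)\le\|b\|^2<\zeta^2$.

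Run the algorithm with events drawn i.i.d.\ from $\nu$. Choose $u_b\in U$ with $u_b\le b$. Comparing the decision in \eqref{eq:dpp} with $(1,w[t]+u_b)$, and using $z_0[t]\ge0$, gives
\[
\Q[t]\cdot\y[t]\le V+\Q[t]\cdot(w[t]+u_b).
\]
The right side has conditional mean at most $V$. Since $\|\Q[t+1]\|^2\le\|\Q[t]\|^2+2\Q[t]\cdot\y[t]+B^2$, we get $\E_\nu\|\Q[T+1]\|^2\le(2V+B^2)T$. With $\overline w[T]=\frac1T\sum_{t\le T}w[t]$, it follows that
\[
Z_T\triangleq2\big(\Q[T+1]/T-\overline w[T]\big)\to2b\quad\text{in $\nu$-probability}.
\]

Suppose that $\overline z_0[T]\le1/2$. Then $2(\overline\y[T]-\overline w[T])$ is a nonnegative combination of points of $U$ with total weight $2\overline z_0[T]\le1$, so it lies in $U$. By \eqref{eq:viol}, $Z_T\in\cC$. But $\cC$ is closed and does not contain $2b$. Hence the event $E_T=\{\overline z_0[T]>1/2\}$ has $\Pr_\nu(E_T)\to1$.

The data processing inequality for relative entropy gives
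\[
\Pr\nolimits_\nu(E_T)\log\frac1{\Pr_\pi(E_T)}\le T\,D(\nu\|\pi)+\log2 .
\]
So $\liminf_T\frac1T\log\Pr_\pi(E_T)\ge-\zeta^2$, and $\zeta$ was arbitrary. Finally, fix any $c>0$ and take $T=\lceil c\,\ell\rceil$. Then $\Pr_\pi(E_T)=\delta^{o(1)}>\delta$ for small $\delta$, so $T^->c\,\ell$.
\end{proof}

An example of such a region is the sum of $\R_+^2$ and the disc with center $(1,1)$ and radius $\sqrt2$. The theorem concerns parameters $V$ that do not depend on $\delta$, such as $V=1/\eps$. It does not assert failure for every system with the given region.

\section{Convergence Time under Markov Events}
Lemmas~\ref{lem:path} and~\ref{lem:f} bound the cost and the queues on every path, so independence can be relaxed. Let $\{w[t]\}_{t\ge0}$ be a Markov chain with kernel $P$, invariant law $\pi$ and arbitrary initial state. Suppose that for some $\Theta<\infty$ and all bounded measurable $\varphi$,
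\begin{equation}\label{eq:mix}
\sum_{j=0}^\infty\|P^j\varphi-\pi\varphi\|_\infty\le\Theta\|\varphi\|_\infty,\qquad\text{where }\pi\varphi=\int\varphi\,d\pi .
\end{equation}
Every uniformly ergodic chain has this property, and so does every finite irreducible aperiodic chain. The objects $\cP$, $\cC$, $\zo$ and $\Lambda^*$ are computed from $\pi$. Long-run guarantees for the algorithm under Markov events are given in \cite{HN10}. The following is a finite-time sample path counterpart.

\begin{theorem}\label{thm:markov}
Let \eqref{eq:mix} and Assumptions~\ref{as:basic}--\ref{as:mult} hold. Fix $\lambda^*\in\Lambda^*$, $V>0$, $T_0\ge1$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, for all $T\ge T_0$,
\begin{align*}
\overline z_0[T]&\le\zo+\frac{B^2}{2V}+\Theta\Big(\frac{(3B+\xi)B}{V}+\frac{2M}{T_0}+M\sqrt{\frac{2\ell}{T_0}}\Big),\\
\|\overline\y[T]^+\|&\le\frac{2V\|\lambda^*\|}{T_0}+\frac{B}{\sqrt{T_0}}\Big(\frac32+\Theta\big(4+\sqrt{2\ell}\big)\Big).
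\end{align*}
Thus, for $\delta\le1/e$, the choice $V=1/\eps$ gives an $\mathcal{O}(\eps)$ approximation with convergence time $\eps^{-2}\log\frac1\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:markov}. The decisions may be discontinuous in the queues, but $h$ and $f$ are Lipschitz in them. The functions being averaged therefore change slowly, and the Poisson equation turns their sums into martingales with a small remainder.

\section{Application to Dynamic Server Scheduling}\label{sec:example}
We evaluate the results on the example of \cite{WYN15}. Three queues receive Bernoulli arrivals $\mathbf{a}[t]$ with means $(0.7-0.2,\,0.7,\,0.4)=(0.5,0.7,0.4)$, which we take to be independent across queues. The service vector $\mathbf{b}[t]$ is $(1,1,0)$ or $(1,0,1)$ at cost $1$, or $(0,1,1)$ at cost $2$. With $\y[t]=\mathbf{a}[t]-\mathbf{b}[t]$,
\[
g(\lambda,\mathbf{a})=\lambda\cdot\mathbf{a}+\min\{1-\lambda_1-\lambda_2,~1-\lambda_1-\lambda_3,~2-\lambda_2-\lambda_3\}.
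\]
Slater's condition holds with slack $2/15$. The optimal policy uses the three options with probabilities $0.6$, $0.3$ and $0.1$, and $\zo=1.1$. It leaves the first constraint slack. By complementary slackness, a multiplier must have $\lambda_1=0$ and must make all three options tie. So the only multiplier is $\lambda^*=(0,1,1)$, and
\[
g(\lambda^*,\mathbf{a})=a_2+a_3,\qquad\sigma_*^2=0.21+0.24=0.45 .
\]
By Theorem~\ref{thm:exact}, with $V=\eps^{-1}\sqrt\ell$ the convergence time is $(0.9+o(1))\eps^{-2}\log\frac1\delta$.

Now raise the first arrival rate to $0.9$. The total arrival rate equals the total service rate $2$, so Slater's condition fails. The total backlog dominates a reflected random walk with mean zero, so no tail bound on the queues holds uniformly in time. The region is
\[
\cC=\{u:u_1+u_2+u_3\ge0,~u\ge-(0.1,0.3,0.6)\}.
\]
It satisfies Assumption~\ref{as:conic} with $\xi=0.1$, and $\cK$ is the ray through $(1,1,1)$. The value $\zo=1.1$ is unchanged and $(0,1,1)$ is still a multiplier. Theorem~\ref{thm:main} gives convergence time $\eps^{-2}\log\frac1\delta$ for an $\mathcal{O}(\eps)$ approximation, and Theorem~\ref{thm:lower} shows that this order is optimal.

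\section{Conclusions}
The unmodified drift-plus-penalty algorithm reaches an $\mathcal{O}(\eps)$ approximation within $\eps^{-2}\log\frac1\delta$ slots and then keeps it, with probability at least $1-2\delta$. This holds for any number of constraints and for i.i.d.\ or uniformly ergodic Markov events. Given a Lagrange multiplier, the regions that guarantee this rate are exactly those that are cones near the origin. Under Slater's condition and i.i.d.\ events the leading constant is $2\sigma_*^2$, and no controller with constraint error $o(\eps)$ does better. We have not determined the leading constant without Slater's condition or for Markov events.

\appendices
\section{Basic lemmas}\label{app:basic}
Hoeffding's lemma \cite{Hoeffding63} states that a random variable $X$ with values in an interval of length $2c$ satisfies $\E\,e^{\theta X}\le\exp(\theta\,\E X+\theta^2c^2/2)$. The following maximal inequality is standard; see \cite{HRMS20}.

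\begin{lemma}\label{lem:max}
Let $X[t]$ be adapted to $\cF_t$, let $S_T=\sum_{t=1}^TX[t]$, and let $T_0\ge1$.
\begin{enumerate}
\item Suppose that $\E[e^{\theta X[t]}|\cF_{t-1}]\le e^{v\theta^2/2}$ for all $t$, where $\theta=x/v$ and $x,v>0$. Then
\[
\Pr(S_T>xT\text{ for some }T\ge T_0)\le e^{-T_0x^2/(2v)}.
\]
\item Suppose that, given $\cF_{t-1}$, each $X[t]$ has mean at most $0$ and lies in an interval of length $2c$. Then with probability at least $1-\delta$, $S_T/T\le c\sqrt{2\ell/T_0}$ for all $T\ge T_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The process $\exp(\theta S_T-Tv\theta^2/2)$ is a nonnegative supermartingale starting at $1$. On the event in the first part it exceeds $e^{T_0x^2/(2v)}$ at some time. Ville's inequality bounds the probability of this by $e^{-T_0x^2/(2v)}$. The second part follows from the first and Hoeffding's lemma, with $v=c^2$ and $x=c\sqrt{2\ell/T_0}$.
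\end{proof}

We also use the classical moderate deviation theorem.

\begin{lemma}[{\cite[Theorem~3.7.1]{DZ98}}]\label{lem:mdp}
Let $X[1],X[2],\ldots$ be i.i.d.\ and bounded, with mean $0$ and variance $\sigma^2>0$. Along any sequence of pairs $(T,x)$ with $x>0$, $x\to0$ and $Tx^2\to\infty$,
\[
\log\Pr\Big(\frac1T\sum_{t=1}^TX[t]>x\Big)=-(1+o(1))\frac{Tx^2}{2\sigma^2}.
\]
\end{lemma}

\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}
Put $q_0=(4V\zm+B^2)/\xi$, $r=\xi/(2B^2)$ and $\rho=e^{-\xi^2/(8B^2)}$. Let $\Delta_t=\|\Q[t+1]\|-\|\Q[t]\|$, so that $|\Delta_t|\le B$. By \eqref{eq:greedy} and Lemma~\ref{lem:cone} with $\cK=\{0\}$,
\[
\E[\Q[t]\cdot\y[t]\,|\,\cF_{t-1}]\le V(G(\lambda[t])+\zm)\le2V\zm-\xi\|\Q[t]\| .
\]
If $\|\Q[t]\|\ge q_0$, then
\[
\E[\Delta_t|\cF_{t-1}]\le\frac{2\,\E[\Q[t]\cdot\y[t]\,|\,\cF_{t-1}]+B^2}{2\|\Q[t]\|}\le-\frac\xi2,
\]
and Hoeffding's lemma gives $\E[e^{r\Delta_t}|\cF_{t-1}]\le e^{-r\xi/2+r^2B^2/2}=\rho$. Otherwise $\|\Q[t+1]\|\le q_0+B$. Hence
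\[
\E\,e^{r\|\Q[t+1]\|}\le\rho\,\E\,e^{r\|\Q[t]\|}+e^{r(q_0+B)} .
\]
By induction, $\E\,e^{r\|\Q[t]\|}\le e^{r(q_0+B)}/(1-\rho)$ for all $t$. Markov's inequality gives
\[
\Pr\Big(\|\Q[T+1]\|>q_0+B+\frac1r\log\frac{4T^2}{(1-\rho)\delta}\Big)\le\frac\delta{4T^2}.
\]
These probabilities sum over $T\ge1$ to less than $\delta/2$. For $V\ge1$ the threshold is at most $c_0(V+\ell+\log T)$, with $c_0$ depending only on $\zm$, $B$ and $\xi$. \qed

\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}
We use the Poisson equation method of stochastic approximation \cite{BMP90}; see \cite{GO02} for the case of a fixed function. Here $\cF_t$ includes $w[0]$, and the law of $w[t]$ given $\cF_{t-1}$ is $P(w[t-1],\cdot)$.

\emph{1) Slowly varying functions.} Let $\varphi_t$ be $\cF_{t-1}$-measurable functions on $W$ with $\|\varphi_t\|_\infty\le c$ and $\|\varphi_{t+1}-\varphi_t\|_\infty\le\gamma$. We claim that with probability at least $1-\delta$, for all $T\ge T_0$,
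\begin{equation}\label{eq:slow}
\frac1T\sum_{t=1}^T\big(\varphi_t(w[t])-\pi\varphi_t\big)\le\Theta\Big(\gamma+\frac{2c}{T_0}+c\sqrt{\frac{2\ell}{T_0}}\Big).
\end{equation}
Let $\psi_t=\sum_{j\ge0}(P^j\varphi_t-\pi\varphi_t)$. Then $\varphi_t-\pi\varphi_t=\psi_t-P\psi_t$. By \eqref{eq:mix}, $\|\psi_t\|_\infty\le\Theta c$ and $\|\psi_{t+1}-\psi_t\|_\infty\le\Theta\gamma$. With $X[t]=\psi_t(w[t])-P\psi_t(w[t-1])$, the sum in \eqref{eq:slow} equals
\[
\sum_{t=1}^TX[t]+P\psi_1(w[0])-P\psi_T(w[T])+\sum_{t=1}^{T-1}P(\psi_{t+1}-\psi_t)(w[t])\le\sum_{t=1}^TX[t]+2\Theta c+T\Theta\gamma .
\]
Given $\cF_{t-1}$, the variable $X[t]$ has mean zero and lies in an interval of length $2\Theta c$. Lemma~\ref{lem:max} proves the claim.

\emph{2) The cost.} Fix $w$, and write $h=\zm+\alpha F$ with $F(\lambda)=g(\lambda,w)-m(k(\lambda),w)-\zm$. Projection is nonexpansive, so $F$ is $2B$-Lipschitz. Let $J(\lambda)=\max\{R,d(\lambda)\}$, which is $1$-Lipschitz. By \eqref{eq:gm}, $|F|\le2\zm+Bd\le(\xi+B)J$. Also
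\[
|\alpha(\lambda)-\alpha(\lambda')|=\frac{R\,|J(\lambda)-J(\lambda')|}{J(\lambda)J(\lambda')}\le\frac{\|\lambda-\lambda'\|}{J(\lambda)} .
\]
Therefore
\[
|h(\lambda,w)-h(\lambda',w)|\le\alpha(\lambda')|F(\lambda)-F(\lambda')|+|\alpha(\lambda)-\alpha(\lambda')|\,|F(\lambda)|\le(3B+\xi)\|\lambda-\lambda'\| .
\]
Since $\|\lambda[t+1]-\lambda[t]\|\le B/V$, the bound \eqref{eq:slow} applies to $\varphi_t=h(\lambda[t],\cdot)$ with $c=M$ and $\gamma=(3B+\xi)B/V$. Lemma~\ref{lem:h} gives $\pi\varphi_t\le\zo$, and Lemma~\ref{lem:path} then gives the cost bound.

\emph{3) The constraints.} Take $s=B\sqrt{T_0}$ in \eqref{eq:f}. The numerator of $f$ is $B$-Lipschitz in $\Q$ and has absolute value at most $BN(\Q)$. The denominator $N$ is $1$-Lipschitz and at least $s$. So $f$ is $(2B/s)$-Lipschitz in $\Q$, and \eqref{eq:slow} applies to $\varphi_t=f(\Q[t],\cdot)$ with $c=B$ and $\gamma=2B/\sqrt{T_0}$. Here $\pi\varphi_t\le0$. Lemma~\ref{lem:f}, \eqref{eq:viol} and $1/T_0\le1/\sqrt{T_0}$ give the constraint bound. Each of the two bounds fails with probability at most $\delta$. \qed

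\end{document}
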